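# Piecewise Convex Control Lyapunov Functions for Nonlinear Systems: Vertex Certificates and a Sharp Worst-Case Count of Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the vertex condition of Villanueva, Oravec, Paulen, and Houska from convex control Lyapunov functions (CLFs) to minima of convex polyhedral functions, and proves a converse. The setting is a discrete-time system with $n$ states, Lipschitz dynamics and cost, compact convex constraints, and additive disturbances in a compact convex set $\mathbb W$. Any ergodic performance achievable against an $\varepsilon$-enlargement of $\mathbb W$ can be certified, up to $O(\varepsilon)$, with $O(1/\omega(\varepsilon))$ convex pieces. Here, $\omega(\varepsilon)$ is the smallest volume of a cap of width $\varepsilon$ of the enlarged set. This gives $\varepsilon^{-(n+1)/2}$ pieces for ellipsoids and $\varepsilon^{-n}$ for polytopes, without any regularity of the value function. The order is worst-case optimal for every full-dimensional $\mathbb W$ if there are at least $4n$ inputs, or four for ellipsoids. The storage of the associated explicit feedback law is bounded separately.

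*Keywords:* Non-Linear Control Systems, Robust Control, Control Lyapunov Functions, Converse Theorems, Polyhedral Computing

## 1. Introduction

Control Lyapunov functions (CLFs) reduce feedback design to a one-step inequality (Artstein, 1983), and many methods for computing Lyapunov functions are reviewed by Giesl and Hafstein (2015). For linear systems on polyhedra, it is often enough to assign inputs to vertices and interpolate, an idea that goes back to Gutman and Cwikel (1986).

Configuration-constrained polyhedra (Villanueva et al., 2024) allow such vertices to be optimized. Houska et al. (2026) used them to design CLFs for linear systems. Villanueva et al. (2025) then proved that inflated vertex inequalities certify a convex polyhedral CLF, and hence an average cost bound, for uncertain nonlinear systems. Their Theorem 1 is the starting point of this paper. It is a sufficient condition, it requires convexity, and it does not relate template size to accuracy. The related tube certificates of Badalamenti et al. (2026) are also sufficient conditions on convex sets.

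Nonconvex certificates appear in several forms. Minima of simple functions are used in path-complete methods for switched systems (Ahmadi et al., 2014; Ninite et al., 2026). Overlapping cells with local affine laws are used by Calbert et al. (2024), and piecewise affine representations of nonsmooth CLFs are studied by Grüne et al. (2025). Convergence to optimal min-max performance is known for partition-based methods in total cost problems (Grüne and Junge, 2008; Reissig and Rungger, 2019), and Meyer et al. (2017) treat average costs through finite mean-payoff games.

A uniform partition of resolution $\varepsilon$ has order $\varepsilon^{-n}$ cells. The better order $\varepsilon^{-n/2}$ from max-plus approximation (Gaubert et al., 2011) concerns semiconvex functions, whereas constrained min-max value functions need not even be continuous. Lower bounds are known for Lyapunov functions of switched linear systems (Ahmadi and Jungers, 2016) and for abstractions that approximate trajectories (Delimpaltadakis and Gleizer, 2025). These results do not determine how many convex pieces a nearly optimal CLF needs.

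### Contributions

For Lipschitz data and compact convex state, input, and disturbance sets, we prove three results.

1. Theorem 1 is a vertex certificate for minima of convex polyhedral functions. It contains Theorem 1 of Villanueva et al. (2025) as a case with one piece.
2. Theorem 2 converts every CLF with disturbance margin $\varepsilon$ into such a certificate, at a loss of $4\varepsilon$ in average cost. The bound $O(1/\omega(\varepsilon))$ on the number of pieces is independent of the dynamics, the cost, and the given CLF. The feedback law stores $O(\varepsilon^{-n})$ vertices. With $m$ inputs, a round disturbance set, second-order interpolation bounds, and a bounded CLF, $O(\varepsilon^{-(n+m+2)/2})$ vertices also suffice.
3. Theorem 3 shows that the order $1/\omega(\varepsilon)$ is worst-case optimal for every full-dimensional disturbance set, provided that $m\ge4n$, or $m\ge4$ for round sets. It also shows that convex CLFs can leave a gap that no template refinement removes.

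These results concern representation size. No bound on offline computation time is claimed.

### Outline

Section 2 introduces the system class and CLFs with a margin. Section 3 presents the vertex certificate and its converse, whose consequences are collected in Corollary 1. Section 4 constructs worst-case systems. Section 5 concludes the paper.

### Notation

The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $K_\varepsilon=K+\varepsilon\mathbb B$. We write $h_K(\nu)=\max_{w\in K}\nu\cdot w$ for the support function, $\operatorname{cvx}$ for the convex hull, and $\#F$ for cardinality. The indicator $I_K$ equals $0$ on $K$ and $\infty$ elsewhere. The $C^{1,1}$ norm of a function bounds its values, its gradient, and the Lipschitz constant of its gradient.

## 2. Optimal Control

This section fixes the model and shows that nonconvex CLFs capture the optimal ergodic performance up to a margin.

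### 2.1 Nonlinear System Model

We study
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb X,\quad u_k\in\mathbb U,\quad w_k\in\mathbb W,$$
where $\mathbb X,\mathbb W\subseteq\mathbb R^n$ and $\mathbb U\subseteq\mathbb R^m$ are nonempty, compact, and convex. We call $\mathbb W$ *round* if $\mathbb W=W^0+r\mathbb B$ for a compact convex set $W^0$ and some $r>0$. Full-dimensional ellipsoids are round.

**Assumption 1.** The map $f$ is $\ell$-Lipschitz on $\mathbb X\times\mathbb U$, with $\ell\ge1$. There are $\gamma\ge0$ and $\alpha\ge1$ such that
$$\Big\|f\Big(\sum_i\theta_iz_i\Big)-\sum_i\theta_if(z_i)\Big\|_\infty\le\gamma\max_{i,j}|z_i-z_j|^\alpha$$
for all convex combinations of $n+1$ points $z_i\in\mathbb X\times\mathbb U$.

### 2.2 Infinite-Horizon Optimal Control

**Assumption 2.** The stage cost $L\ge0$ is $\ell$-Lipschitz on $\mathbb X\times\mathbb U$. There are $\sigma\ge0$ and $\beta\ge1$ such that, for the same convex combinations,
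$$L\Big(\sum_i\theta_iz_i\Big)-\sum_i\theta_iL(z_i)\le\sigma\max_{i,j}|z_i-z_j|^\beta .$$

Both interpolation bounds are taken from Villanueva et al. (2025). Lipschitz data satisfy them with $\alpha=\beta=1$, and $C^{1,1}$ data with $\alpha=\beta=2$.

For $\varepsilon\ge0$, let $J^\varepsilon_0=I_{\mathbb X}$ and
$$J^\varepsilon_{k+1}(x)=\inf_{u\in\mathbb U}\ \sup_{w\in\mathbb W_\varepsilon}\ L(x,u)+J_k^\varepsilon(f(x,u)+w)\tag{1}$$
for $x\in\mathbb X$, with value $\infty$ outside $\mathbb X$. The optimal ergodic performance against $\mathbb W_\varepsilon$ is
$$d^\varepsilon_\infty(x)=\limsup_{k\to\infty}J^\varepsilon_k(x)/k .$$

### 2.3 Control Lyapunov Functions

**Definition 1.** Let $M:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be bounded below, with $\emptyset\ne\operatorname{dom}M\subseteq\mathbb X$. It is a *CLF with drift $d$ and margin $\varepsilon$* if each $x\in\operatorname{dom}M$ has an input $u\in\mathbb U$ with
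$$L(x,u)+M(f(x,u)+w)\le M(x)+d\qquad\text{for all }w\in\mathbb W_\varepsilon.\tag{2}$$
The margin is zero unless stated otherwise.

Neither convexity nor continuity is required. As in Lemma 1 of Villanueva et al. (2025), induction gives $J_k^\varepsilon\le M-\inf M+kd$. Hence $d^\varepsilon_\infty\le d$ on $\operatorname{dom}M$.

The converse below uses the standard passage to a finite game, together with a theorem of Kohlberg (1980): for every nonexpansive piecewise affine map $T:\mathbb R^p\to\mathbb R^p$, there are $a,g\in\mathbb R^p$ with $T(a+tg)=a+(t+1)g$ for all $t\ge0$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon>0$, and suppose that $d_\infty^{2\varepsilon}(x_0)<\infty$. Then there is a CLF with margin $\varepsilon$ and drift $d_\infty^{2\varepsilon}(x_0)+\varepsilon$ that is finite at $x_0$.*

*Proof.* Partition $\mathbb X$ into finitely many sets $Q_i$ of diameter at most $\varepsilon/(2\ell)$, with $x_0\in Q_{i_0}$. Choose a finite $\varepsilon/(2\ell)$-net in $\mathbb U$. A net input $u$ is allowed at $i$ if $f(Q_i,u)+\mathbb W_\varepsilon\subseteq\mathbb X$. Its successors are the indices $j$ for which $Q_j$ meets this set. Define
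$$(Ta)_i=\min_{u\text{ allowed}}\Big[\sup_{x\in Q_i}L(x,u)+\max_{j\text{ successor}}a_j\Big],$$
where $\min\emptyset=\infty$.

We claim that $(T^k0)_i\le J_k^{2\varepsilon}(x)+k\varepsilon$ for every $x\in Q_i$. For the induction step, take an input $u$ with finite value in (1), and a nearest net input $u'$. Then
$$f(Q_i,u')+\mathbb W_\varepsilon\subseteq f(x,u)+\mathbb W_{2\varepsilon}\subseteq\mathbb X .$$
Thus $u'$ is allowed, its cost is at most $L(x,u)+\varepsilon$, and each successor set contains a point of $f(x,u)+\mathbb W_{2\varepsilon}$. This proves the claim.

The sequence $T^k0$ is nondecreasing. Let $I\ni i_0$ be the set of indices at which it stays finite, and choose $k_0$ with $T^{k_0}0=\infty$ outside $I$. Each $i\in I$ has an allowed input whose successors all lie in $I$. Keeping only these inputs defines a piecewise affine map $T_I$ on $\mathbb R^I$. It is nonexpansive in the maximum norm, and $T_I^k0\le T^{k+k_0}0$ on $I$.

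Take $a,g$ from Kohlberg's theorem for $T_I$. Nonexpansiveness gives $g=\lim_k T_I^k0/k$, so $g_{i_0}\le d_\infty^{2\varepsilon}(x_0)+\varepsilon$. There is a $t_0$ such that the minimum defining $T_I(a+tg)_i$ is attained by one fixed input for all $t\ge t_0$. Comparing slopes in $t$ shows that its successors satisfy $g_j\le g_i$.

Set $M=a_i+t_0g_i$ on $Q_i$ if $i\in I$ and $g_i\le g_{i_0}$, and $M=\infty$ elsewhere. This function satisfies (2) with drift $g_{i_0}$. $\diamond$

## 3. Piecewise Convex Control Lyapunov Functions

The CLF of Lemma 1 lives on a fine partition. This section introduces a certificate that can use far fewer convex pieces, and bounds their number.

### 3.1 Unions of Polyhedral Epigraphs

A *piece* is a convex function $M_\tau:\mathbb R^n\to\mathbb R\cup\{\infty\}$ with a polyhedral epigraph. A *cell* is a nonempty finite set $\mathcal C$ of *vertices* $(v_i,u_i,s_i)\in\mathbb X\times\mathbb U\times\mathbb R$. It defines the convex function
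$$M_{\mathcal C}(x)=\min\Big\{\sum_i\theta_is_i\ \Big|\ \theta\ge0,\ \sum_i\theta_i=1,\ \sum_i\theta_iv_i=x\Big\}.\tag{3}$$
Given $N$ pieces and a nonempty finite family of cells, put
$$\overline M=\min_{\tau\le N}M_\tau,\qquad\underline M=\min_{\mathcal C}M_{\mathcal C},\qquad V=\sum_{\mathcal C}\#\mathcal C .$$

The pieces bound the cost-to-go of successor states, and the cells carry the feedback law. For $x\in\operatorname{dom}\underline M$, choose a minimizing cell and a basic optimal solution $\theta$ of (3), and set
$$\mu(x)=\sum_i\theta_iu_i\in\mathbb U .$$
At most $n+1$ weights are nonzero. If ties are broken in a fixed order, then $\mu$ is piecewise affine, though possibly discontinuous.

### 3.2 Vertex Certificates

Let $D_{\mathcal C}$ be the diameter of the set of pairs $(v_i,u_i)$ in $\mathcal C$, and put
$$\mathcal E_{\mathcal C}=\{e\mid\|e\|_\infty\le\gamma D_{\mathcal C}^\alpha\},\qquad\kappa_{\mathcal C}=\sigma D_{\mathcal C}^\beta .$$

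**Definition 2.** The pieces and cells form a *certificate with drift $d$* if $\underline M\le\overline M$ and, for every cell $\mathcal C$ and every $w\in\mathbb W$, there is an index $\tau$ such that all vertices of $\mathcal C$ satisfy
$$s_i+d\ \ge\ L(v_i,u_i)+\kappa_{\mathcal C}+\max_{e\in\mathcal E_{\mathcal C}}M_\tau(f(v_i,u_i)+w+e).\tag{4}$$

The index $\tau$ is shared by the vertices of a cell, but it may depend on $w$. For fixed $\mathcal C$ and $\tau$, the disturbances satisfying (4) form a polyhedron, so each cell requires $N$ polyhedra to cover $\mathbb W$. The condition $\underline M\le\overline M$ is a polyhedral covering condition that involves neither $f$ nor $L$. Thus $f$ and $L$ are evaluated only at vertices.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Every certificate with drift $d$ satisfies*
$$L(x,\mu(x))+\overline M(f(x,\mu(x))+w)\le\underline M(x)+d\tag{5}$$
*for all $x\in\operatorname{dom}\underline M$ and $w\in\mathbb W$. In particular, $\underline M$ and $\overline M$ are CLFs with drift $d$. From every state in $\operatorname{dom}\underline M$, the law $\mu$ satisfies all constraints and has worst-case average cost at most $d$.*

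*Proof.* Let $\mathcal C$ and $\theta$ define $\mu(x)$. Write $z_i=(v_i,u_i)$ and $z=(x,\mu(x))$. By Assumption 1, the error $e=f(z)-\sum_i\theta_if(z_i)$ belongs to $\mathcal E_{\mathcal C}$. Given $w$, choose $\tau$ as in (4). Convexity of $M_\tau$ and Assumption 2 give
$$
\begin{aligned}
M_\tau(f(z)+w)&\le\sum_i\theta_iM_\tau(f(z_i)+w+e)\\
&\le\sum_i\theta_i\big(s_i+d-L(z_i)-\kappa_{\mathcal C}\big)\le\underline M(x)+d-L(z).
\end{aligned}
$$
This proves (5). Since $\underline M\le\overline M$, both functions satisfy (2), and $\operatorname{dom}\underline M\subseteq\mathbb X$ is invariant under $\mu$. Summation bounds the cost of $k$ steps from $x_0$ by $kd+\underline M(x_0)-\min\underline M$. $\diamond$

**Remark 1.** To recover Theorem 1 of Villanueva et al. (2025), take their function $M_z$ as the only piece and its regions as cells, with $s_i=M_z(v_i)$. Their error terms dominate $\mathcal E_{\mathcal C}$ and $\kappa_{\mathcal C}$, so their hypothesis implies (4). The proof above uses neither Lipschitz continuity, nor $\alpha\ge1$, nor boundedness of $\mathbb X$.

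### 3.3 Geometric Preliminaries

For a nonempty compact convex set $K\subseteq\mathbb R^n$, define
$$\operatorname{cap}_K(\nu,\varepsilon)=\{w\in K_\varepsilon\mid\nu\cdot w\ge h_K(\nu)\},\qquad\omega_K(\varepsilon)=\inf_{|\nu|=1}\operatorname{vol}\operatorname{cap}_K(\nu,\varepsilon),$$
and write $\omega=\omega_{\mathbb W}$. For $t\ge1$, shrinking $\operatorname{cap}_K(\nu,t\varepsilon)$ by the factor $1/t$ about a maximizer of $\nu$ on $K$ maps it into $\operatorname{cap}_K(\nu,\varepsilon)$. Hence
$$\omega_K(t\varepsilon)\le t^n\omega_K(\varepsilon).\tag{6}$$

The next lemma limits how often a translate of $K$ can protrude from the union of its predecessors. The sets $D_k$ in its proof are Macbeath regions. Their use in packing arguments and their comparison with caps are classical (Ewald et al., 1970; Bárány and Larman, 1988; Arya et al., 2017).

**Lemma 2.** *Let $\eta>0$. Suppose that $a_1,\dots,a_N$ satisfy $a_k+K_\eta\subseteq\mathbb X$ and $a_k+K\not\subseteq\bigcup_{j<k}(a_j+K_\eta)$ for all $k$. Then*
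$$N\le(2n)^n\operatorname{vol}(\mathbb X)/\omega_K(\eta).$$

*Proof.* Choose $w_k\in K$ with $a_k+w_k\notin a_j+K_\eta$ for all $j<k$. Put
$$D_k=\{\xi\mid w_k\pm\xi\in K_\eta\},\qquad R_k=a_k+\tfrac12(w_k+D_k)\subseteq a_k+\tfrac12K_\eta .$$
Suppose that a point $a_k+\frac12(w_k+\xi)$ of $R_k$ lies in $a_j+\frac12K_\eta$ for some $j<k$. Adding $\frac12(w_k-\xi)\in\frac12K_\eta$ gives $a_k+w_k\in a_j+K_\eta$, a contradiction. The sets $R_k$ are therefore disjoint. For any fixed $w\in K$, they all lie in $\mathbb X-w/2$. Thus
$$\sum_k\operatorname{vol}D_k\le2^n\operatorname{vol}\mathbb X .$$

It remains to prove $\operatorname{vol}D_k\ge n^{-n}\omega_K(\eta)$. The body $A=K_\eta-w_k$ has the origin in its interior. Let $g$ be the centroid of its polar $A^\circ$. Minkowski's centroid inequality (see Schneider, 2014) states that $g-(y-g)/n\in A^\circ$ for every $y\in A^\circ$.

Choose a unit vector $\nu$ with $g=|g|\nu$. If $\xi\in A$ and $\nu\cdot\xi\ge0$, then
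$$-y\cdot\xi/n\le1-(1+1/n)\,g\cdot\xi\le1\qquad\text{for all }y\in A^\circ .$$
Hence $-\xi/n\in A$. Since also $\xi/n\in A$, we obtain $\xi\in nD_k$. As $\nu\cdot w_k\le h_K(\nu)$, this shows $\operatorname{cap}_K(\nu,\eta)-w_k\subseteq nD_k$. $\diamond$

The following lemma is needed only for the improved vertex count. It adapts the net argument of Dudley (1974), using the parametrization of monotone maps due to Minty (1962).

**Lemma 3.** *Let $\Lambda\ge1$, and let $Z\subseteq\Lambda\mathbb B\subseteq\mathbb R^D$ be nonempty, compact, and convex. Let $\psi\ge0$ and $L$ be $\Lambda$-Lipschitz on $Z$, with $\psi+\Lambda|\cdot|^2$ and $L+\Lambda|\cdot|^2$ convex. There is a constant $C=C(D,\Lambda)$ such that, for every $0<h\le\frac12$, some family of finite sets $F\subseteq Z$ has the following properties.*

1. *We have $\sum_F\#F\le Ch^{-D}$. Each $F$ has diameter at most $3h$, and $\psi\le Ch^2$ on $F$.*
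2. *For every zero $\bar z$ of $\psi$, some convex combination of points $z_i$ from a single $F$ satisfies*
$$\Big|\sum_i\theta_iz_i-\bar z\Big|\le Ch^2,\qquad\sum_i\theta_iL(z_i)\le L(\bar z)+Ch^2 .$$

*Proof.* The convex functions $g=\psi+\Lambda|\cdot|^2$ and $k=L+\Lambda|\cdot|^2$ are $\Lambda_1$-Lipschitz on $Z$, where $\Lambda_1=\Lambda+2\Lambda^2$. Put $\Lambda_2=2\Lambda_1+1$. Extend $g$ to $\mathbb R^D$ by
$$g(z)=\min_{z'\in Z}\,g(z')+\Lambda_2|z-z'|,$$
and extend $k$ likewise. The extensions are convex and $\Lambda_2$-Lipschitz. Subtracting $\Lambda|\cdot|^2$ extends $\psi$ and $L$.

Let $\pi$ be the projection onto $Z$. Since $|z'-\pi z|\le|z'-z|$ for $z'\in Z$, we have $g(z)\ge g(\pi z)+(\Lambda_2-\Lambda_1)|z-\pi z|$. Therefore
$$\psi(z)\ge\psi(\pi z)+|z-\pi z|\qquad\text{whenever }|z-\pi z|\le1.\tag{7}$$

Choose a maximal $h$-separated set of zeros of $\psi$ in $Z$. For each such center $o$, put
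$$g_o=\psi+\Lambda|\cdot-o|^2,\qquad k_o=L+\Lambda|\cdot-o|^2,\qquad\Omega_o=\{g_o\le2\Lambda h^2\}.$$
The set $\Omega_o$ is convex and contains $o$. By (7), its points within distance $1$ of $o$ are within distance $\sqrt2h<1$. Thus $\Omega_o\subseteq o+\sqrt2h\mathbb B$.

Consider triples $(z,p,q)$ with $z\in\Omega_o$, $p\in\partial g_o(z)$, and $q\in\partial k_o(z)$. Select a maximal family whose sums $z+p+q$ are $h$-separated. Select a second such family among the triples with $g_o(z)=2\Lambda h^2$. Let $F_o$ consist of the points $z$ from both families. We show that the sets $F=\pi(F_o)$ have the required properties.

The vectors $z+p+q+4\Lambda o$ belong to $z+\partial(g+k)(z)$, so they lie in a fixed bounded set. Within one family, they are $h$-separated. For centers at least $4h$ apart, monotonicity of $\partial(g+k)$ separates them by at least $|z-z'|\ge h$. Each center has boundedly many other centers within distance $4h$. A volume comparison gives $\sum_o\#F_o\le Ch^{-D}$. The rest of property 1 follows from (7) and nonexpansiveness of $\pi$.

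For property 2, choose $o$ with $|\bar z-o|\le h$, so that $g_o(\bar z)\le\Lambda h^2$. Fix $\xi\in\mathbb R^D$, and let $z$ minimize $\Phi(z)=k_o(z)-\xi\cdot z$ on $\Omega_o$. Slater's condition holds at $o$. Hence $\xi=q+\lambda p$ for some triple $(z,p,q)$ and some $\lambda\ge0$, where $g_o(z)=2\Lambda h^2$ if $\lambda>0$. The subgradient inequalities give
$$\Phi(\bar z)-\Phi(z)\ge\lambda p\cdot(z-\bar z)\ge\lambda h^2 .$$

Choose a selected triple $(z',p',q')$ whose sum is within $h$ of $z+p+q$, taking it from the second family if $\lambda>0$. The products $(p-p')\cdot(z-z')$ and $(q-q')\cdot(z-z')$ are nonnegative. Their sum is at most $h^2/4$, because $4a\cdot b\le|a+b|^2$. If $\lambda>0$, then $g_o(z)=g_o(z')$ also gives $p'\cdot(z-z')\le0$. Consequently,
$$\Phi(z')-\Phi(z)\le(q'-q)\cdot(z'-z)+\lambda p\cdot(z-z')\le(1+\lambda)h^2/4 .$$

Thus $\min_{F_o}\Phi\le\Phi(\bar z)+h^2$ for every $\xi$. By linear programming duality, there are convex weights on $F_o$ with $\sum_i\theta_iz_i=\bar z$ and $\sum_i\theta_ik_o(z_i)\le k_o(\bar z)+h^2$. In particular,
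$$\sum_i\theta_iL(z_i)\le L(\bar z)+(\Lambda+1)h^2 .$$
By (7), projection moves each $z_i$ by at most $2\Lambda h^2$. This proves property 2. $\diamond$

### 3.4 Certificates with Few Pieces

We can now state the converse of Theorem 1. Its starting observation is that a sublevel set of $M$ matters for successor states only through the translates of $\mathbb W$ that it contains. The union of these translates is the *opening* of mathematical morphology (Serra, 1982). Lemma 2 approximates the openings of all sublevel sets at once.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $M$ be a CLF with drift $d$ and margin $\varepsilon\in(0,1]$. There is a certificate with drift $d+4\varepsilon$ that satisfies $\underline M(x)\le M(x)$ whenever $x+\varepsilon\mathbb B\subseteq\mathbb X$, and that has the following properties.*

1. *Its pieces are $M_\tau=c_\tau+I_{a_\tau+P}$ for a single polytope $P$, and*
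$$N\le\frac{(12n)^n\operatorname{vol}(\mathbb X)}{\omega(\varepsilon)}.\tag{8}$$
2. *Its cells have $V\le C\varepsilon^{-n}$ vertices.*
3. *If $\mathbb W$ is round, $\alpha=\beta=2$, and $0\le M\le H$ on $\operatorname{dom}M$, then the cells can instead be chosen with*
$$V\le C(1+H)\,\varepsilon^{-(n+m+2)/2}.$$

*The constant $C$ depends only on $\mathbb X,\mathbb U,\ell,\gamma,\sigma$ and, in part 3, on $r$.*

*Proof.* Adding a constant if necessary, assume $M\ge0$. Write $\mathbb W=W^0+r\mathbb B$, where $r=0$ is permitted for parts 1 and 2. Put
$$\eta=\varepsilon/6,\qquad K=W^0+\tfrac r2\mathbb B,\qquad\mathbb X'=\{x\mid x+\eta\mathbb B\subseteq\mathbb X\}.$$
For each *level* $c\in\{0,\varepsilon,2\varepsilon,\dots\}$, let
$$T_c=\{y\mid M\le c\text{ on }y+\mathbb W_{5\eta}\}.$$

*Step 1: The pieces.* Start with an empty list of pairs $(a_\tau,c_\tau)$, and run through the levels in increasing order. At level $c$, as long as some $a\in T_c$ satisfies $a+K\not\subseteq\bigcup_\tau(a_\tau+K_\eta)$, append $(a,c)$. Since $a+K_\eta\subseteq\mathbb X$, Lemma 2 bounds the total length of the list over all levels. The final list satisfies
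$$T_c+K\subseteq\bigcup_{\tau:\,c_\tau\le c}(a_\tau+K_\eta)\qquad\text{for every level }c.\tag{9}$$

Because $K=\frac12\mathbb W+\frac12W^0$, the set $\operatorname{cap}_K(\nu,\eta)$ contains a translate of $\frac12\operatorname{cap}_{\mathbb W}(\nu,2\eta)$. Together with (6), this gives $\omega_K(\eta)\ge6^{-n}\omega(\varepsilon)$, which proves (8).

Choose a polytope $P$ with $\mathbb W_{3\eta}\subseteq P\subseteq\mathbb W_{4\eta}$, and define the pieces as in part 1. Since $a_\tau\in T_{c_\tau}$,
$$\overline M\ge M,\qquad\operatorname{dom}\overline M\subseteq\mathbb X'.\tag{10}$$

*Step 2: The vertex inequalities.* Let $Y\subseteq T_c$ be finite and nonempty, with $(\operatorname{diam}Y)^2\le\eta(r+\eta)$. We claim that each $w\in\mathbb W$ has an index $\tau$ with
$$c_\tau\le c,\qquad Y+w\subseteq a_\tau+\mathbb W_{2\eta}.\tag{11}$$
Write $w=w^0+b$ with $w^0\in W^0$ and $|b|\le r$. Let $y^*$ maximize $b\cdot y$ on $Y$. By (9),
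$$y^*+w^0+b/2=a_\tau+\tilde w^0+e$$
for some $\tau$ with $c_\tau\le c$, some $\tilde w^0\in W^0$, and some $e$ with $|e|\le r/2+\eta$. For $y=y^*+\xi\in Y$, we have $b\cdot\xi\le0$. Therefore
$$
\begin{aligned}
|y+w-a_\tau-\tilde w^0|^2&=|e+b/2|^2+2(e-b/2)\cdot\xi+2b\cdot\xi+|\xi|^2\\
&\le|e+b/2|^2+|e-b/2|^2+2|\xi|^2\\
&=2|e|^2+|b|^2/2+2|\xi|^2\ \le\ (r+2\eta)^2 .
\end{aligned}
$$
This proves (11).

Call a nonempty finite set $G\subseteq\mathbb X\times\mathbb U$ of diameter $D_G$ *admissible at level $c$* if
$$f(G)\subseteq T_c,\qquad\ell^2D_G^2\le\eta(r+\eta),\qquad\sqrt n\,\gamma D_G^\alpha\le\eta,\qquad\sigma D_G^\beta\le\varepsilon .$$
Associate with it the cell
$$\mathcal C(G,c)=\{(v,u,\ L(v,u)+c-d-3\varepsilon)\mid(v,u)\in G\}.$$
Applying (11) to $Y=f(G)$ gives $f(G)+w+\mathcal E_{\mathcal C}\subseteq a_\tau+P$. Since $\kappa_{\mathcal C}\le\varepsilon$, this cell satisfies (4) with drift $d+4\varepsilon$.

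It remains to choose admissible sets such that $\underline M\le M$ on $\mathbb X'$, because (10) then gives $\underline M\le\overline M$. For $x\in\mathbb X'\cap\operatorname{dom}M$, let $u(x)$ satisfy (2). Let $c(x)$ be the least level that bounds $M$ on $f(x,u(x))+\mathbb W_\varepsilon$. Then
$$L(x,u(x))+c(x)\le M(x)+d+\varepsilon,\qquad f(x,u(x))+\eta\mathbb B\subseteq T_{c(x)}.\tag{12}$$

*Step 3: Cells for part 2.* Tile $\mathbb R^n$ by cubes of diameter $\eta/(\ell+\sqrt n\gamma+\sigma)$. At most $C\varepsilon^{-n}$ of them meet $\mathbb X'\cap\operatorname{dom}M$, and these cubes lie in $\mathbb X$. In each such cube $Q$, choose $x_Q\in Q\cap\mathbb X'$ with $M(x_Q)\le\inf_{Q\cap\mathbb X'}M+\varepsilon$.

Pair every corner of $Q$ with the input $u(x_Q)$. By (12), the resulting set is admissible at level $c(x_Q)$, and the heights of its cell are at most
$$M(x_Q)+\eta-2\varepsilon\le\inf_{Q\cap\mathbb X'}M .$$
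This proves part 2.

*Step 4: Cells for part 3.* Now $r>0$. Put $R=r+\varepsilon$ and
$$\chi_c(y)=\sup\big\{\max(0,\ R^2-|y+w^0-s|^2)\ \big|\ w^0\in W^0,\ s\in\mathbb R^n,\ M(s)>c\big\}.$$
This function is $2R$-Lipschitz, and $\chi_c+|\cdot|^2$ is convex. It vanishes at $y$ if $M\le c$ on $y+\mathbb W_\varepsilon$. Moreover, $\chi_c(y)\le2r\eta$ implies $y\in T_c$, because $2r\eta<R^2-(r+5\eta)^2$.

Let $\psi_c=\chi_c\circ f$. Assumption 1 with $\alpha=2$ gives
$$\psi_c\Big(\frac{z+z'}2\Big)\le\frac{\psi_c(z)+\psi_c(z')}2+\Big(\frac{\ell^2}4+2R\sqrt n\gamma\Big)|z-z'|^2 .$$
By continuity, $\psi_c+(\ell^2+8R\sqrt n\gamma)|\cdot|^2$ is convex. Likewise, $L+4\sigma|\cdot|^2$ is convex. Lemma 3 therefore applies on $Z=\mathbb X'\times\mathbb U$, with a constant $C_0$ independent of $M$, $c$, and $\varepsilon$.

Take $h=c_0\sqrt\varepsilon$ and $\rho=C_0h^2$. Replace each set $F$ from the lemma by
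$$G=F+\big(\{-\rho,\rho\}^n\times\{0\}\big).$$
Then $D_G\le3h+2\sqrt n\rho$, and $\psi_c\le(1+2R\ell\sqrt n)\rho$ on $G$, provided that $\sqrt n\rho\le\eta$, which also ensures $G\subseteq\mathbb X\times\mathbb U$. For a sufficiently small constant $c_0$, every such $G$ is thus admissible at level $c$, and $(1+\ell\sqrt n)\rho\le\varepsilon$. We use these cells for all levels $c\le H+\varepsilon$.

Let $x\in\mathbb X'\cap\operatorname{dom}M$. The pair $(x,u(x))$ is a zero of $\psi_{c(x)}$. Lemma 3 provides a convex combination from one set $F$ within distance $\rho$ of this pair. Its error in the state coordinate lies in $[-\rho,\rho]^n$, so it can be cancelled using the added corners. By (12),
$$M_{\mathcal C(G,c(x))}(x)\le L(x,u(x))+(1+\ell\sqrt n)\rho+c(x)-d-3\varepsilon\le M(x).$$
Finally, there are at most $H/\varepsilon+2$ levels, and each contributes at most $2^nC_0h^{-(n+m)}$ vertices. This proves part 3. $\diamond$

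Combining Theorem 2 with Lemma 1 removes the assumption that a CLF is given.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1$. Suppose that $x_0+\varepsilon\mathbb B\subseteq\mathbb X$ and $d_\infty^{2\varepsilon}(x_0)<\infty$. There is a certificate with $x_0\in\operatorname{dom}\underline M$ for which the following statements hold.*

1. *Its drift $d$ satisfies $d^0_\infty(x_0)\le d\le d_\infty^{2\varepsilon}(x_0)+5\varepsilon$.*
2. *Its feedback law stores $O(\varepsilon^{-n})$ vertices, satisfies all constraints from $x_0$, and has worst-case average cost at most $d$.*
3. *Its number of pieces satisfies (8), where $1/\omega(\varepsilon)$ has the following order.*

| Disturbance set $\mathbb W$ | Order of $1/\omega(\varepsilon)$ |
|---|---|
| Round, for example an ellipsoid | $\varepsilon^{-(n+1)/2}$ |
| Product of $q$ Euclidean balls of positive radius | $\varepsilon^{-(n+q)/2}$ |
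| Polytope | $\varepsilon^{-n}$ |

*Proof.* In view of Lemma 1 and Theorems 1 and 2, only the table needs proof. Caps of a fixed ball in $\mathbb R^k$ have volume of order $\varepsilon^{(k+1)/2}$.

Every cap of a round set contains a translate of a cap of $r\mathbb B$. Conversely, $\mathbb W$ lies in a ball that touches it, and the cap of that ball in the touching direction contains the cap of $\mathbb W$.

Every cap of a product of balls contains a product of caps of width $\varepsilon/\sqrt q$. If all blocks of $\nu$ have equal length, the cap also lies in a product of caps of width $O(\varepsilon)$ of slightly enlarged balls.

Every cap of a polytope contains a half-ball of radius $\varepsilon$. If $\nu$ exposes a vertex, the cap has diameter $O(\varepsilon)$. $\diamond$

**Remark 2.** If $x_0\in\operatorname{int}\mathbb X$ and $d^\varepsilon_\infty(x_0)\to d^0_\infty(x_0)$ as $\varepsilon\downarrow0$, then the infimum of the certified drifts at $x_0$ equals the optimal ergodic performance. By monotonicity, this continuity holds with $\mathbb W_t$ in place of $\mathbb W$ for all but countably many $t\ge0$.

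## 4. Worst-Case Study

This section shows that the order in (8) cannot be improved, even if the pieces are arbitrary convex functions. The stage costs that we construct oscillate on a fine scale after minimization over the inputs. The next lemma produces this oscillation with uniformly bounded second derivatives. It is a finite version of the classical counterexamples to Sard's theorem under low smoothness (Whitney, 1935; Grinberg, 1985).

**Lemma 4.** *For every $q=8^k$ with $k\ge1$, there are functions $\varphi,\psi:[0,2]^3\to\mathbb R$, with $C^{1,1}$ norms bounded independently of $k$, such that every $1$-periodic $\Lambda$-Lipschitz function $S$ satisfies*
$$\frac{S(qt)}q=\min_{u\in[0,2]^3,\ u_4\in[0,2]}\ \frac{S(u_4)}q+\Lambda\Big|t-\varphi(u)-\frac{u_4}q\Big|+\Lambda\psi(u)\tag{13}$$
*for all $t\in[0,1)$.*

*Proof.* Order the set $\mathcal D=\{\sum_{j=1}^kb_j8^{-j}\mid b_j\in\{0,1\}\}$. There are $2^{j-1}$ pairs of consecutive elements that first differ in digit $j$, and their gaps are at most $8^{-j}$. The square roots of all gaps therefore sum to at most $\sum_{j\ge1}2^{j-1}8^{-j/2}<2$.

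Assign to the gaps $[a,a+g]$ consecutive subintervals of $[0,2]$ of length $\sqrt g$, starting at $0$. In the normalized coordinate $s\in[0,1]$ of such a subinterval, put
$$\varphi_0=a+g(3s^2-2s^3),\qquad\psi_0=16g\,s^2(1-s)^2 .$$
Extend both functions as constants after the last subinterval. Their derivatives vanish at the junctions, and their second derivatives are at most $32$ in absolute value. Moreover, $\operatorname{dist}(\varphi_0,\mathcal D)\le\psi_0$, and $\varphi_0$ attains each element of $\mathcal D$ at a zero of $\psi_0$.

Set $\varphi(u)=\varphi_0(u_1)+2\varphi_0(u_2)+4\varphi_0(u_3)$, and define $\psi$ from $\psi_0$ in the same way. Then $\operatorname{dist}(\varphi,q^{-1}\mathbb Z)\le\psi$. Since $t\mapsto S(qt)/q$ is $\Lambda$-Lipschitz and has period $1/q$, the right side of (13) is at least the left side.

Finally, $\mathcal D+2\mathcal D+4\mathcal D=\{0,1/q,\dots,1-1/q\}$. We may thus choose $u$ with $\varphi(u)=\lfloor qt\rfloor/q$ and $\psi(u)=0$. Taking $u_4=qt-\lfloor qt\rfloor$ gives equality. $\diamond$

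**Theorem 3.** *Let $\mathbb W$ have nonempty interior. Let $m\ge4n$, or $m\ge4$ if $\mathbb W$ is round, and put $\mathbb U=[0,2]^m$. There are a ball $\mathbb X$ centered at $0$, a smooth map $f$, and constants $\ell,\gamma,\sigma,H$ with the following property.*

*For every $A\ge1$, there are $c,\varepsilon_0>0$ such that each $\varepsilon\in(0,\varepsilon_0]$ admits a stage cost $L$ and a number $d^*$ for which:*

1. *Assumptions 1 and 2 hold with the above constants and $\alpha=\beta=2$.*
2. *There is a CLF with drift $d^*$ and margin $\varepsilon$ that is finite at $0$ and has values in $[0,H]$ on its domain.*
3. *If a CLF with drift at most $d^*+A\varepsilon$ is finite at $0$ and is the minimum of $N$ convex functions, then $N\ge c/\omega(\varepsilon)$.*

*Proof.* Shifting $\mathbb W$ and $f$ in opposite directions, we may assume $0\in\operatorname{int}\mathbb W$. Choose $R$ with $\mathbb W+\mathbb B\subseteq R\mathbb B$, and a vector $b$ with $|b|=4R$. Put
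$$\mathcal A=R\mathbb B,\qquad\mathcal B=b+2R\mathbb B,\qquad\mathbb X=6R\mathbb B .$$
Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $\mathcal A$ and to $0$ on $\mathcal B$. Define $f(x,u)=\zeta(x)(b+x)$. For disturbances in $\mathbb W+\mathbb B$, trajectories from $0$ alternate between $\mathcal A$ and $\mathcal B$.

*Step 1: Oscillations adapted to a small cap.* Let $\delta\in(0,1]$, to be fixed in Step 3. Choose $\nu$ such that $Q=\operatorname{cap}_{\mathbb W}(\nu,\delta)$ has volume at most $2\omega(\delta)$. Let $w^*$ maximize $\nu\cdot w$ on $\mathbb W$.

By John's theorem, $Q$ lies between an ellipsoid and its $n$-fold dilate (see Schneider, 2014). Hence $Q$ lies in a box with orthonormal axes $e_i$ and edge lengths $\lambda_i$ such that
$$\prod_i\lambda_i\le C_n\,\omega(\delta).\tag{14}$$
Since $Q$ contains a ball of diameter $\delta$, we have $\lambda_i\ge\delta$ for all $i$.

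Fix smooth $1$-periodic functions $S_1,S_2:\mathbb R\to[0,1]$ such that

- $S_1=0$ on $[-\frac14,\frac14]$ and $S_1(\frac12)=1$;
- $S_2(0)=0$ and $S_2=1$ on $[\frac18,\frac78]$.

Then $S_1(t+s)\le S_2(t)$ whenever $|s|\le\frac18$. Define
$$p_j(y)=\frac\delta n\sum_{i=1}^nS_j\Big(\frac{e_i\cdot y}{8\lambda_i}\Big),\qquad j=1,2 .$$
These functions have values in $[0,\delta]$, and their Lipschitz constants are bounded independently of $\delta$. They satisfy
$$\nu\cdot(w-w^*)+p_1(y+w-w^*)\le p_2(y)\qquad\text{for all }y\in\mathbb R^n,\ w\in\mathbb W.\tag{15}$$
Indeed, if $\nu\cdot(w^*-w)\ge\delta$, the left side is nonpositive. Otherwise, both $w+\delta\nu$ and $w^*+\delta\nu$ lie in $Q$. Then $|e_i\cdot(w-w^*)|\le\lambda_i$, and (15) follows term by term.

*Step 2: The stage cost.* Put $d_0=11R+1$ and
$$L_{\mathcal A}(x)=d_0-\nu\cdot x-p_2(x),\qquad L_{\mathcal B}(x)=d_0+\nu\cdot(x-b-w^*)+p_1(x-b-w^*).$$
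Both functions are nonnegative on $\mathbb X$, where the arguments $y$ of $p_1$ and $p_2$ satisfy $|y|\le11R$.

Choose $q=8^k$ with $11R\le\delta q<88R$. Each oscillating summand has the form
$$\frac{\delta q}n\cdot\frac{S(qt)}q,\qquad t=\frac12+\frac{e_i\cdot y}{8\lambda_iq}\in\Big[\frac38,\frac58\Big],$$
with $S=S_1$ or $S=-S_2$. Here we used that $q/2$ is an integer. Replace $S(qt)/q$ by the objective in (13), using four separate inputs for each $i$. This defines functions $\tilde L_{\mathcal A}(x,u)$ and $\tilde L_{\mathcal B}(x,u)$ whose minima over $u$ are $L_{\mathcal A}(x)$ and $L_{\mathcal B}(x)$. Set
$$L=\zeta\tilde L_{\mathcal A}+(1-\zeta)\tilde L_{\mathcal B}\ge0 .$$
The factor $\delta q$ and the gradient of $t$ are bounded independently of $\delta$. Thus $L$ is a maximum of finitely many functions with uniformly bounded $C^{1,1}$ norms. This proves statement 1 for $m\ge4n$.

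If $\mathbb W$ is round, then $Q$ contains an $(n-1)$-dimensional disc of radius $\sqrt{2r\delta}$ orthogonal to $\nu$. At most one $\lambda_i$ is smaller than $\sqrt{r\delta}$. Otherwise, the span of two such axes would contain a direction orthogonal to $\nu$ in which the box has width less than $2\sqrt{r\delta}$. Summands with $\lambda_i\ge\sqrt{r\delta}$ already have uniformly bounded second derivatives and need no replacement. So four inputs suffice.

*Step 3: A CLF with a margin.* Let $C_1$ be a Lipschitz constant of $L_{\mathcal B}$ that is independent of $\delta$. Set
$$\Delta=(A+C_1)\varepsilon,\qquad\delta=4n\Delta,\qquad d^*=d_0+C_1\varepsilon,$$
and choose $\varepsilon_0$ so that $\delta\le1$. Let $M^*$ equal $d_0$ on $\mathcal A$, $L_{\mathcal B}$ on $\mathcal B$, and $\infty$ elsewhere.

For $x\in\mathcal A$ and $w\in\mathbb W_\varepsilon$, inequality (15) gives
$$L_{\mathcal A}(x)+M^*(b+x+w)\le2d_0+C_1\varepsilon=M^*(x)+d^* .$$
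For $x\in\mathcal B$, we have $L_{\mathcal B}(x)+M^*(w)=M^*(x)+d_0$. Since $f$ does not depend on $u$, this proves statement 2 with $H=2d_0$.

*Step 4: Counting pieces.* Let $M$ be as in statement 3. It satisfies (2) with zero margin and drift $d_0+\Delta$. Applying (2) at $0$ and then at $b$ shows that $s=\sup_{\mathbb W}M$ is finite. For $y\in\mathbb W$, put
$$\tilde M(y)=M(b+w^*+y)-\nu\cdot y-s .$$
Apply (2) at $b+w^*+y\in\mathcal B$, taking the supremum over all disturbances. Apply it also at $y\in\mathcal A$ with the disturbance $w^*$. This gives, respectively, the two inequalities
$$p_1(y)-\Delta\le\tilde M(y)\le p_2(y)+\Delta\qquad\text{for all }y\in\mathbb W.\tag{16}$$

Let $\Gamma=\{y\in\mathbb W\mid e_i\cdot y\in8\lambda_i\mathbb Z\text{ for all }i\}$. On $\Gamma$, we have $p_2=0$ and hence $\tilde M\le\Delta$. The segment between two distinct points of $\Gamma$ contains a point at which some argument of $S_1$ lies in $\frac12+\mathbb Z$. At that point, (16) gives $\tilde M\ge\delta/n-\Delta=3\Delta$.

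The function $\tilde M$ is a minimum of $N$ convex functions. If one of them attained this minimum at two points of $\Gamma$, then $\tilde M\le\Delta$ would hold on the whole segment between them. Hence $N\ge\#\Gamma$.

For some $r_0>0$, the set $\mathbb W$ contains every cube of half-side $r_0$ centered at $0$. Using $2\lfloor t\rfloor+1\ge t$, followed by (14) and (6), we obtain
$$N\ge\prod_i\frac{r_0}{8\lambda_i}\ge\frac{(r_0/8)^n}{C_n\,\omega(\delta)}\ge\frac{c}{\omega(\varepsilon)} .$$
This proves statement 3. $\diamond$

Theorem 3 applies to both functions of any certificate with drift at most $d^*+A\varepsilon$ and $0\in\operatorname{dom}\underline M$. Indeed, using (5) at $0$ and at $b$ shows that $\overline M(0)$ is finite too. Such a certificate therefore has at least $c/\omega(\varepsilon)$ pieces and at least as many cells. Under the assumptions of Theorem 3, this has three consequences.

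First, the number of pieces in Theorem 2 has optimal worst-case order. Since $d^\varepsilon_\infty(0)\le d^*$, the same holds for Corollary 1.

Second, the vertex count $\varepsilon^{-n}$ has optimal worst-case order for polytopes. For round sets and the class in part 3 of Theorem 2, the optimal vertex exponent lies between $(n+1)/2$ and $\min\{n,(n+m+2)/2\}$. Its exact value for $n\ge2$ is not determined here.

Third, convexity causes a gap that refinement cannot close. Take $A=5$ and fix $\varepsilon$ so small that $c/\omega(\varepsilon)>1$. For this one system, Theorem 2 certifies the drift $d^*+4\varepsilon$ at the origin. Every convex CLF that is finite there has drift greater than $d^*+5\varepsilon$, whatever template is used.

## 5. Conclusion

This paper has extended vertex certificates for uncertain nonlinear systems from convex CLFs to minima of convex polyhedral functions. For Lipschitz data on compact convex sets, the extended certificates reach the optimal ergodic performance up to an arbitrarily small disturbance margin and cost tolerance. For full-dimensional disturbance sets and sufficiently many inputs, the worst-case number of convex pieces has the order of the reciprocal of the smallest cap volume of the disturbance set.

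The lower bound uses nonsmooth stage costs that depend on the accuracy, so individual systems may need far fewer pieces. The exact vertex exponent for round disturbance sets remains open, as does a design method that finds small certificates without first computing a reference CLF.
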